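# Minimax Multistage Subsampling for Binary Additive Models with Many Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsamples that approximate an orthogonal array are selected from the predictors alone, and they have been expected to work well for generalized additive models. We study this question for logit and probit models with $p$ smooth components, when $n$ of $N$ responses may be revealed in $k$ stages. We determine, in probability and up to constants, the minimax errors for the success probability and the standardized additive predictor as functions of $n$, $N$, $p$, $k$ and the signal size. We assume that the signal size is known within a factor of two, and that the predictor density is bounded above and below uniformly in $p$. For finite $k\ge2$, the lower bound also requires $\log N\le cp$.

For twice differentiable components of constant order, every response-free subsample, including every orthogonal array, has squared error at least of order $(\sqrt p/n)^{4/5}$ for the standardized predictor. If $N\ge n\sqrt p$, two stages attain the univariate rate $n^{-4/5}$ exactly when $n\gtrsim p^{7/4}$. Three stages do so exactly when $n\gtrsim p^{29/20}$, and unrestricted sequential sampling exactly when $n\gtrsim p^{5/4}$. The rates are attained by convex fits to rows near the estimated decision boundary.

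## 1 Introduction

When a dataset is too large to analyze, or its responses are expensive to measure, a model is often fitted to a selected subset of the rows. Experimental design has supplied several ways to choose that subset for linear regression (Wang, Yang and Stufken, 2019; Wang et al., 2021). For generalized linear models, the usual procedure has two steps: a pilot fit, followed by sampling with probabilities computed from it (Fithian and Hastie, 2014; Wang, Zhu and Ma, 2018). Zhang, Ning and Ruppert (2021) gave a version that needs responses only for the selected rows.

Zhang, Wang, Zhang and Wang (2023) brought design-based subsampling to nonparametric additive models. Their independence-encouraging subsampling (IES) seeks rows that approximate an orthogonal array (OA), so that the predictors are nearly uniform and pairwise independent. They motivate this target by minimax risk, and they close by predicting that it will also serve generalized additive models. This raises a basic question. What is the best possible subsampling plan for such a model, and how much must it learn from the responses?

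For fixed $p$, rates do not distinguish between plans. Random sampling already attains the univariate rate (Stone, 1986), and sequential design does not improve regression rates over Hölder classes (Castro, Willett and Nowak, 2005; Bull, 2013). For large $p$, minimax rates are known for additive regression (Raskutti, Wainwright and Yu, 2012; Yang and Tokdar, 2015), and upper bounds extend to other likelihoods under a curvature condition (Haris, Simon and Shojaie, 2022). With binary responses, however, the curvature deteriorates as $p$ grows. A sum of $p$ components of constant order has size $\sqrt p$, so most responses are almost deterministic.

We determine the minimax rate in this setting, under the assumptions in Section 2. There are three main findings. First, no plan that ignores the responses improves on the rate of simple random sampling, whatever its strength as an OA. Second, a pilot removes the loss only in part of the range of $p$, and each further stage extends that range by an explicit power. Third, the optimal rate for each number of stages is attained with one convex fit per stage. The upper and lower bounds agree without logarithmic factors.

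The closest earlier work concerns linear classifiers. Sampling in shrinking bands is due to Balcan, Broder and Zhang (2007); see also Balcan and Long (2013). Its combination with a rescaled hinge loss is due to Awasthi, Balcan and Long (2017). Hsu and Mazumdar (2024) and Kuchelmeister and van de Geer (2024) identified a noisy and a nearly noiseless regime for passive binary regression with Gaussian predictors. Castro and Nowak (2008) obtained active learning rates for smooth boundaries in fixed dimension. Rates that depend on the number of stages occur in change-point estimation (Lan, Banerjee and Michailidis, 2009) and in batched bandits (Perchet et al., 2016). To our knowledge, the rates below are new even for one stage. The main new argument is the lower bound for a prescribed number of stages.

Section 2 states the minimax rates. Section 3 gives the subsampling method, and Section 4 discusses the scope of the results. The proofs are in the appendices.

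## 2 Minimax Rates for Subsampling

### 2.1 Model and sampling plans

The full data have i.i.d. predictors $X_1,\dots,X_N$ in $[0,1]^p$. Given these, the binary responses are independent, with
$$
P(Y_i=1\mid X_i)=F\{m(X_i)\},\qquad m(x)=m_0+\sum_{j=1}^p m_j(x_j),\qquad \int_0^1m_j=0 .
$$
We write $E_0$, $P_0$ and $\|\cdot\|$ for expectation, probability and the $L^2$ norm under the uniform distribution. Covariances also refer to this distribution. For an additive function $v=v_0+\sum_jv_j$ with centered components, let $\sigma(v)^2=\sum_j\|v_j\|^2$.

Fix an integer $s\ge1$. For a signal size $R$, define
$$
\mathcal K=\Big\{v\text{ additive}:\ |v_0|\le R,\ \sigma(v)\le R,\ \max_{j\ge1}\max_{0\le r\le s}\|v_j^{(r)}\|_\infty\le1\Big\},
\qquad
\mathcal C=\{m\in\mathcal K:\sigma(m)\ge R/2\}.
$$
Derivatives are understood weakly. The true function lies in $\mathcal C$. Components of constant order correspond to $R\asymp\sqrt p$.

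We use two losses:
$$
\mathrm{ASE}=\|\hat\pi-F(m)\|^2,\qquad \mathrm{SE}=\|\hat\psi-m/\sigma(m)\|^2,
$$
where $\hat\pi$ and $\hat\psi$ are arbitrary estimators. The first is the average squared error of the success probability. It should be compared with the noise variance $E_0\mathrm{Var}(Y\mid X)\asymp1/R$. The second, the *shape error*, measures all component functions up to one common scale.

**Definition 1.** A *$k$-stage plan* selects disjoint sets of rows $T_1,\dots,T_k$ of total size at most $n$. The set $T_l$ may depend on all $N$ predictors, on independent randomization, and on the responses in $T_1,\dots,T_{l-1}$. The estimator may use all predictors, the randomization and the selected responses. We write $k=\infty$ when the number of stages is unrestricted.

IES is a one-stage plan. A pilot followed by one round of sampling is a two-stage plan.

Put
$$
D=p^{1+1/(2s)},\qquad d(\delta)=D\delta^{-1/s},\qquad \gamma=\frac{s}{s+1}.
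$$
Describing $m$ to $L^2$ accuracy $\delta$ takes about $d(\delta)$ coefficients.

**Assumption 1.** The predictor density $f$ satisfies $c_f\le f\le1/c_f$ for a constant $c_f>0$.

**Assumption 2.** $F$ is a twice continuously differentiable distribution function with $F(-z)=1-F(z)$. For some $C_F$ and all real $z$,
$$
0<F'(z)\le C_Fe^{-|z|},\qquad |(\log F)''(z)|\le C_F\min(1,e^{-z}).
$$

**Assumption 3.** $R_0\le R\le\frac12(2\pi)^{-s}\sqrt p$ for a sufficiently large constant $R_0$, and $d(R)\le n\le N$.

Assumption 1 is the density condition of Zhang et al. (2023), now with a constant that does not vary with $p$. Assumption 2 holds for the logit and probit links. The condition $n\ge d(R)$ excludes only a trivial range, since the shape error is already of constant order at $n=d(R)$.

Throughout, $R_0$, $c$, $C$ and the constants in $\lesssim$ and $O_p$ may depend on $s$, $k$, $F$ and $c_f$. They never depend on $n$, $N$, $p$, $R$ or $m$.

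### 2.2 Response-free plans

For an effective sample size $\nu$, define
$$
\delta(\nu)=\max\big\{(D/\nu)^{s/(2s+1)},\ (D/\nu)^{\gamma}\big\}.
$$
This is the solution of $\nu\min(\delta^2,\delta)=d(\delta)$.

**Theorem 1.** *Let Assumptions 2 and 3 hold. Suppose that independent responses are observed at any $n$ points of $[0,1]^p$, chosen without seeing responses. Put $\delta=\delta(n/R)$. For every estimator, each of the inequalities*
$$
\mathrm{SE}\ge c\,\frac{\delta^2}{R^2},\qquad \mathrm{ASE}\ge c\,\frac{\min(\delta^2,\delta)}{R}
\tag{1}
$$
*holds with probability at least $1/2$ for some $m\in\mathcal C$.*

The points need not come from a dataset. Theorem 1 therefore covers exact OAs of every strength, however large $N$ must be to supply them. Each such design has effective sample size at most of order $n/R$.

### 2.3 Multistage plans

Suppose the boundary $\{m=0\}$ has been located within $w$ on the scale of $m$. A batch of $n$ rows can then place about $n\delta/w$ rows within $\delta$ of it. For $\delta\ge1$, each of these rows supplies about one bit. Equating their number with $d(\delta)$ suggests the recursion
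$$
w_0=R,\qquad w_l=(Dw_{l-1}/n)^\gamma,\qquad\text{so that}\qquad w_l=R^{\gamma^l}(D/n)^{s(1-\gamma^l)}.
$$
Under Assumption 3, $w_l$ decreases to $w_\infty=(D/n)^s$. Define
$$
\nu_k=\min\Big\{n,\ \frac n{w_{k-1}},\ \frac NR\Big\},\qquad \delta_k=\delta(\nu_k),\qquad 1\le k\le\infty .
$$
The three terms reflect the budget, the number of stages and the size of the full data.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $k$ be a fixed positive integer or $\infty$.*

*(i) If $2\le k<\infty$, assume also that $\log N\le c_*p$ for a sufficiently small constant $c_*$. For every $k$-stage plan and estimator, each inequality in (1) holds with $\delta=\delta_k$ and probability at least $1/2$ for some $m\in\mathcal C$.*

*(ii) For every $\alpha>0$, there are a constant $C_\alpha$ and a $k$-stage plan and estimator such that, for every $m\in\mathcal C$,*
$$
\mathrm{SE}\le C_\alpha\frac{\delta_k^2}{R^2},\qquad \mathrm{ASE}\le C_\alpha\frac{\min(\delta_k^2,\delta_k)}R
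$$
*with probability at least $1-\alpha$. For $k=\infty$, $O(\log R)$ stages suffice.*

Table 1 evaluates these rates for the smoothness considered by Zhang et al. (2023).

**Table 1.** Minimax rates under the conditions of Theorem 2, with $s=2$, $R\asymp\sqrt p$ and $N\ge n\sqrt p$.

| Stages | Shape error | Of order $n^{-4/5}$ iff | ASE negligible relative to the noise iff |
|---|---|---|---|
| 1 | $(\sqrt p/n)^{4/5}+(p/n)^{4/3}$ | $p=O(1)$ | $n\gg p^{7/4}$ |
| 2 | $n^{-4/5}+p^{14/15}n^{-4/3}+(p/n)^{20/9}$ | $n\gtrsim p^{7/4}$ | $n\gg p^{29/20}$ |
| 3 | $n^{-4/5}+p^{58/45}n^{-76/45}+(p/n)^{76/27}$ | $n\gtrsim p^{29/20}$ | $n\gg p^{103/76}$ |
| $\infty$ | $n^{-4/5}+(p/n)^4$ | $n\gtrsim p^{5/4}$ | $n\gg p^{5/4}$ |

For example, at $n=p^{7/4}$ the best response-free plan has shape error $n^{-4/7}$, whereas two stages achieve $n^{-4/5}$. At $n=p^{5/4}$, every fixed number of stages is suboptimal by a power of $n$.

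Theorem 2 also shows when subsampling loses nothing in rate. The full data have effective sample size $N/R$. If $N/R\ge D$, a sequential subsample of size $n\asymp N/R$ matches their accuracy. A response-free subsample needs $n\asymp N$ to do so.

## 3 Subsampling Near the Boundary

### 3.1 A single stage

A stage receives a fresh block of $N'$ rows, a budget $n'$, a width $w\le R$ and a tuning constant $A$. If $w<R$, it also receives an earlier fit $v^\circ\in\mathcal K$. Define
$$
B=\begin{cases}[0,1]^p,&w=R,\\ \{x:|v^\circ(x)|\le Aw\},&w<R,\end{cases}
\qquad \nu=\frac{n'}{A^4w}.
$$
Each row of the block that lies in $B$ is selected independently with probability $\nu R/N'$. If more than $n'$ rows are selected, the procedure stops before revealing their responses and returns a fixed estimate.

Put $y_i=2Y_i-1$. The *hinge fit* minimizes
$$
H(v)=\sum_{i\text{ selected}}\{b-y_iv(X_i)\}_+,\qquad b=A^3\max\{1,(D/\nu)^\gamma\},
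$$
over the convex set $\mathcal K$. The *smooth fit* minimizes
$$
\Lambda(v)=\sum_{i\text{ selected}}\Big\{\int_0^{v(X_i)}F(z)\,dz-Y_iv(X_i)\Big\}
$$
over $\mathcal K$. Both objectives are convex. For the logit link, the smooth fit is the constrained maximum likelihood estimator.

Every $v\in\mathcal K$ has a unique decomposition
$$
v=\beta m+u,\qquad \mathrm{Cov}(u,m)=0.
\tag{2}
$$
Here $|\beta|\le2$, so the components of $u$ and their first $s$ derivatives are bounded by 3. We call $v$ *$(w,A)$-accurate* if $\|u\|\le w$ and $\beta\ge1/A$. Put
$$
w'=A^9\max\{1,(Dw/n')^\gamma\},\qquad \varrho=A^3(Dw/n')^{s/(2s+1)}.
$$

**Theorem 3.** *Let Assumptions 1–3 hold, and let $A$ exceed a sufficiently large constant. Suppose that $\max(1,n'R/N')\le w\le R$, and that either $w=R$ or $v^\circ$ is $(w,A^2)$-accurate. With probability at least $1-C/A$, the stage stays within its budget and the following hold.*

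*(a) If $w'\le w$, the hinge fit is $(w',A)$-accurate.*

*(b) If $\varrho\le1/2$, the smooth fit satisfies $(\beta-1)^2+\|u\|^2\le\varrho^2$.*

### 3.2 The multistage method

**Algorithm 1** (finite $k$).

1. Form $k$ disjoint blocks of $N'=\lfloor N/k\rfloor$ rows. Set $n'=n/(2k)$ and $w=R$.
2. For $l=1,\dots,k$, compute $w'$ and $\varrho$ from the current $w$, and use block $l$ as follows.
   - If $l=k$ and $\varrho\le1/2$, run a stage with the smooth fit.
   - Otherwise, if $w'\le w$, run a stage with the hinge fit and set $w=\max(w',nR/N)$.
   - Otherwise skip the stage.
3. Let $v$ be the latest fit, or a fixed member of $\mathcal C$ if there is none. Return $F(v)$ and $v/\sigma(v)$.

With $A$ large in terms of $\alpha$, Algorithm 1 attains the bounds in Theorem 2(ii). The version for $k=\infty$ halves the width at each stage and is given in Appendix B.3.

## 4 Discussion

For binary additive models with many predictors, the information in a subsample depends on how many of its rows lie near the unknown boundary. Uniformity and orthogonality cannot control this number. Under our assumptions, Theorem 2 gives the gain from each round of access to the responses.

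The results have several limitations. Assumption 1 restricts dependence among the predictors when $p$ is large, and the algorithm uses $s$ and $R$. For finite $k\ge2$, our lower bound does not cover datasets larger than $e^{c_*p}$. Methods that inspect all responses before selecting rows fall outside Definition 1, and only the full-data bound applies to them. Finally, our proof gives the lower bound $c\delta_k^2$ for the unstandardized loss $\|\hat m-m\|^2$, but we do not prove a matching upper bound. That would require a finer estimate of the single scale factor $\beta$ in (2).

## Appendix A: Proofs of the Lower Bounds

We use the following classical facts.

- **Berry–Esseen** (Feller, 1971, Chapter XVI). Consider a sum of independent variables, each within 1 of its mean, with standard deviation $\sigma$. Its distribution function is within $C/\sigma$ of the normal one with the same mean and variance.
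- **Šidák (1967).** The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Ball (1989).** An orthogonal projection of the uniform distribution on $[-1,1]^d$ to an $r$-dimensional subspace has density at most $2^{-r/2}$.
- **Talagrand (1995).** A convex 1-Lipschitz function of independent vectors, each of norm at most $a$, differs from its median by more than $t$ with probability at most $4e^{-t^2/(16a^2)}$.

### A.1 A prior with several scales

Let $p_0=\lceil p/2\rceil$, and let $U_j$ be independent uniform variables on $[0,1]$. The *base* is
$$
m^{(0)}(x)=\frac{3R}4\sqrt{\frac2{p_0}}\sum_{j\le p_0}\cos\{2\pi(x_j+U_j)\}.
$$
To it we add $L$ independent *layers*, where $L$ is either 1 or a finite $k$. Each layer uses its own $p'=\lfloor p/(2L)\rfloor$ of the remaining coordinates.

Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and with derivatives of orders $0,\dots,s$ bounded by $2^{-s-1}$. A layer of scale $\delta\le R$ is $\langle\theta,\Psi(x)\rangle$, where
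$$
K=\lceil(\sqrt p/\delta)^{1/s}\rceil,\qquad
\Psi(x)=\frac\delta{\sqrt p}\big(\varphi(Kx_j-r)\big)_{j,\ 0\le r<K}.
$$
The index $j$ runs over the coordinates of the layer, and $\theta$ is uniform on $[-1,1]^d$ with $d=p'K\asymp d(\delta)$. Direct calculation gives
$$
|\Psi(x)|\le\delta,\qquad E_0\Psi\Psi^\top=\kappa I,\qquad\kappa\asymp\delta^2/d.
\tag{3}
$$
All components satisfy the derivative bounds. The base has variance $9R^2/16$, and the layers together have variance at most $R^2/32$. Hence $m\in\mathcal C$.

Represent the responses as $Y_i=1\{z_i>0\}$, where $z_i=m(X_i)+\epsilon_i$ and the $\epsilon_i$ are independent with distribution $F$. Put
$$
G(t)=-\log P\{|N(0,1)|<t\},\qquad \chi_i=\min\{1,e^{-y_im(X_i)}\}.
$$

### A.2 Three lemmas

The first lemma limits how many rows of a fixed batch can lie near the boundary. Its failure probability is small enough to allow a union bound over adaptively chosen batches.

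**Lemma 1.** *Suppose that $\log N\le c_*p$. With probability at least $0.9$, the predictors have the following property for every layer. For each $M>0$, each set $T$ of at most $n$ rows, all real numbers $o_i$, and each $g\ge0$ with $\int(e^{g/2}-1)\le J$,*
$$
P_\theta\Big\{\sum_{i\in T}g\big(o_i+\langle\theta,\Psi(X_i)\rangle\big)>C_M(d+nJ/\delta)\Big\}\le e^{-Md}.
$$

*Proof.* Put $t=\lfloor d/2\rfloor$. If $V$ is a fixed subspace of dimension at most $t$, then (3) gives $E_0\,\mathrm{dist}(\Psi,V)^2\ge c\delta^2$. The vector $\Psi$ has independent blocks of norm at most $\delta/\sqrt p$. Talagrand's inequality and Assumption 1 therefore give
$$
P\{\mathrm{dist}(\Psi(X_i),V)\le c_1\delta\}\le Ce^{-cp}.
$$
Call row $i$ *near* $V$ if this event occurs.

Consider the event that, for some $0\le r\le t$, some $r+1$ rows are near the span of the vectors of $r$ other rows. Its probability is at most $\sum_{r\ge0}(CN^2e^{-cp})^{r+1}$. This is below $0.1/L$ when $c_*$ is small and $R_0$, hence $p$, is large. We may thus assume that at most $2r$ rows are near the span of any $r\le t$ rows.

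Call a set $S$ of at most $t$ rows *separated* if it can be ordered so that no row is near the span of its predecessors. Subsets of separated sets are separated. By Gram–Schmidt and Ball's theorem, for separated $S$ the vector $(\langle\theta,\Psi(X_i)\rangle)_{i\in S}$ has density at most $(C/\delta)^{|S|}$.

Let $g_i$ be the summands in the lemma. Define
$$
q_i=e^{g_i/2}-1,\qquad\lambda=\frac d{d+nJ/\delta},\qquad
Z=\sum_{\substack{S\subset T\\ S\text{ separated}}}\prod_{i\in S}\lambda q_i .
$$
The density bound gives
$$
E_\theta Z\le\sum_r\binom nr(C\lambda J/\delta)^r\le e^{Cd}.
$$
Hence $Z\le e^{(M+C)d}$ with probability at least $1-e^{-Md}$.

Order the values as $g_{(1)}\ge g_{(2)}\ge\cdots$, padding with zeros. We bound $Z$ from below in two ways.

First build a separated set greedily, always taking the largest available value. At step $r$, at most $2r-2$ rows are excluded, so the chosen value is at least $g_{(2r-1)}$. Summing over subsets of this set and using $1+\lambda q\ge(1+q)^\lambda$, we get
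$$
Z\ge\exp\Big(\frac\lambda2\sum_{r\le t}g_{(2r-1)}\Big)\ge\exp\Big(\frac\lambda4\sum_{r\le2t}g_{(r)}\Big).
$$
Next sum over all separated sequences of length $t$. Each step excludes at most $2t$ rows, each set is counted at most $t!\le t^t$ times, and $q_i\ge g_i/2$. Thus
$$
Z\ge\Big(\frac\lambda{2t}\sum_{r>2t}g_{(r)}\Big)^t.
$$
Together these give $\lambda\sum_ig_i\le4\log Z+2tZ^{1/t}\le C_Md$. ∎

Now fix a layer, and let $T$ be the rows revealed by the end of a given stage. Condition on the predictors, the randomization, the base, the other layers and the responses in $T$. Let $\Pi$ be the posterior density of $\theta$ relative to its prior, evaluated at the true $\theta$. Let $\Pi'$ be the same quantity when all the $\epsilon_i$ are given as well.

With everything but $\theta$ fixed, the possible histories of the plan partition $[-1,1]^d$ into *cells*. The true cell has prior mass $1/\Pi'$. Measuring information by such masses is familiar from Freund et al. (1997).

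**Lemma 2.** *We have*
$$
\log\Pi'\le O_p(d)+\sum_{i\in T}G(|z_i|/\delta).
\tag{4}
$$
*If $\delta\le1$, we also have*
$$
\log\Pi\le O_p(d)+C\delta^2\sum_{i\in T}\chi_i.
\tag{5}
$$

*Proof.* Let $\mathcal Q=\{\eta:|\eta_a|\le1-|\theta_a|\text{ for all }a\}$. Suppose that $\eta\in\mathcal Q$ and $|\langle\eta,\Psi(X_i)\rangle|<|z_i|$ for all $i\in T$. By induction over stages, $\theta+\eta$ produces the same selections and responses as $\theta$. It therefore lies in the true cell.

These conditions define an intersection of symmetric slabs. The prior density $2^{-d}$ exceeds the standard Gaussian density everywhere. Šidák's inequality and (3) give
$$
\log\Pi'\le\sum_aG(1-|\theta_a|)+\sum_{i\in T}G(|z_i|/\delta).
$$
The first sum has expectation $O(d)$, which proves (4).

For (5), take $\eta$ uniform on $\mathcal Q$ and put $\Delta_i=\langle\eta,\Psi(X_i)\rangle$. The selection rule cancels from the likelihood ratio of $\theta+\eta$ to $\theta$. The log ratio is
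$$
\sum_{i\in T}\big[\log F\{y_im(X_i)+y_i\Delta_i\}-\log F\{y_im(X_i)\}\big].
$$
Its linear Taylor terms have mean zero over $\eta$. By Assumption 2, the $i$th remainder is at most $C\chi_i\Delta_i^2e^{|\Delta_i|}$ in absolute value. Since $\Delta_i$ is sub-Gaussian with scale $\delta\le1$, this has mean at most $C\delta^2\chi_i$. Jensen's inequality gives
$$
\frac1\Pi\ge\prod_a(1-|\theta_a|)\cdot\exp\Big(-C\delta^2\sum_{i\in T}\chi_i\Big).
$$
The product is $e^{-O_p(d)}$. ∎

**Lemma 3.** *Consider a layer of scale $\delta$ after the last stage, and let $M$ be a constant. Suppose that $P(\Pi\le e^{Md})\ge0.8$, or that the same holds for $\Pi'$. Then each inequality in (1) has probability at least $0.7$ under the prior.*

*Proof.* A ball of radius $c_2\sqrt d$ has prior mass at most $(Cc_2)^d$. Every estimator $\hat\theta$ based on the conditioning variables therefore satisfies
$$
P(|\hat\theta-\theta|\le c_2\sqrt d)\le0.2+e^{Md}(Cc_2)^d\le0.3
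$$
for small $c_2$. Given an estimator of either target, choose $\hat\theta$ to make the corresponding target nearest to it. By the triangle inequality, it now suffices to prove the following. If $m$ and $m'$ differ only in this layer and $|\theta-\theta'|\ge c_2\sqrt d$, the squared distances between their targets satisfy (1).

By (3), $\Delta=m-m'$ has $\|\Delta\|\gtrsim\delta$. Write $\sigma=\sigma(m)$, $\sigma'=\sigma(m')$ and $e=\|m/\sigma-m'/\sigma'\|$. Projection on the common base gives $(3R/4)|1/\sigma-1/\sigma'|\le e$. Consequently
$$
\|\Delta\|/\sigma\le e+\|m'\|\,|1/\sigma-1/\sigma'|\le3e,
$$
so $e^2\gtrsim\delta^2/R^2$.

For the success probabilities, note that $\Delta$ is a sum of independent centered terms bounded by $\delta/\sqrt p$. Thus $E_0\Delta^4\lesssim\delta^4$. By the Paley–Zygmund and Chebyshev inequalities, the event
$$
|\Delta|\ge c_3\delta,\qquad|m-m^{(0)}|\le CR
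$$
has $P_0$-probability at least $c$. It depends only on the coordinates outside the base. Fix these coordinates in the event, and assume by symmetry that $\Delta>0$.

Let $I=[0,\max(h,c_3\delta/2)]$, where $h$ is a large constant. Berry–Esseen, applied to the base, shows that $m\in I$ with conditional probability at least $c\max(1,\delta)/R$, provided $R_0$ is large. For $z\in I$, we have $F(z)-F(z-\Delta)\ge c\min(1,\delta)$. Hence $\|F(m)-F(m')\|^2\gtrsim\min(\delta^2,\delta)/R$. ∎

### A.3 Proof of Theorems 1 and 2(i)

*The bound from the number of stages.* Suppose that $k$ is finite and $w_{k-1}\ge1$. Use $k$ layers, with scales
$$
w_1,\ \dots,\ w_{k-1},\qquad \delta=\delta(n/w_{k-1}).
$$
If $\delta>1$, then $\delta=w_k$. In all cases $\delta\le w_{k-1}$. For $k\ge2$, condition on predictors that have the property in Lemma 1. We claim that, for $l=1,\dots,k$,
$$
\sum_{i\in T_1\cup\dots\cup T_l}G(|z_i|/w_l)=O_p\{d(w_l)\},\qquad
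\sum_{i\in T_l}e^{-|m(X_i)|}=O_p\Big\{\frac n{w_{l-1}}+d(w_{l-1})\Big\}.
\tag{6}
$$
We use the identity $nw_l/w_{l-1}=d(w_l)$.

Let $l=1$. For every fixed $x$, Berry–Esseen over the phases $U_j$ shows that $m(x)$ lies in any unit interval with probability at most $C/R$. Therefore $Ee^{-|m(x)|}\le C/R$, and $m(x)+\epsilon$ has density at most $C/R$. Since $T_1$ is independent of $m$ and the $\epsilon_i$, and $G$ is integrable, taking expectations proves (6). This step holds for arbitrary design points.

Suppose that (6) holds for some $l<k$. Condition on everything except the coefficients of layer $l$, whose dimension is $d\asymp d(w_l)$. By (4), the true cell after stage $l$ has mass at least $e^{-Md}$, except on an event whose probability tends to zero as $M\to\infty$. There are at most $e^{Md}$ cells of this mass, and each determines one batch $T_{l+1}$.

Apply Lemma 1, with $2M$ in place of $M$, to each of these batches. For the values $z_i$, take $g(z)=G(|z|/w_{l+1})$. Then $J\le Cw_{l+1}$, since $e^{G(t)/2}-1$ is $O(t^{-1/2})$ near zero and has a Gaussian tail. For the values $m(X_i)$, take $g(z)=e^{-|z|}$, so that $J\le C$. A union bound gives the second part of (6) for $l+1$, together with
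$$
\sum_{i\in T_{l+1}}G(|z_i|/w_{l+1})=O_p\{d(w_l)+nw_{l+1}/w_l\}=O_p\{d(w_{l+1})\}.
$$
For rows from earlier stages, $G(|z_i|/w_{l+1})\le G(|z_i|/w_l)$. This completes the induction.

Now consider the last layer. If $\delta>1$, then (4) and (6) give $\log\Pi'=O_p\{d(\delta)\}$.

Suppose instead that $\delta\le1$. Given $m$ and the history before stage $l$, each $\chi_i$ with $i\in T_l$ has mean at most $Ce^{-|m(X_i)|}$. Markov's inequality and (6) give
$$
\delta^2\sum_i\chi_i=O_p\{\delta^2n/w_{k-1}+d(w_{k-1})\}=O_p\{d(\delta)\}.
$$
By (5), $\log\Pi=O_p\{d(\delta)\}$.

In both cases Lemma 3 applies. An event with probability at least $0.7$ under the prior has probability at least $1/2$ for some $m\in\mathcal C$. The case $k=1$ does not use Lemma 1, and it proves Theorem 1.

*The remaining cases.* Each of these uses one layer, of scale $\delta=\delta_k$, and needs no upper bound on $N$.

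- If $\nu_k=N/R$, reveal all $N$ responses and apply Theorem 1.
- If $\nu_k=n$, then $w_\infty\le w_{k-1}\le1$. Hence $n\ge D$ and $\delta\le1$. Since $\delta^2\sum_i\chi_i\le n\delta^2=d(\delta)$, inequality (5) and Lemma 3 apply.
- If $k=\infty$ and $\nu_k=n/w_\infty<n$, then $\delta=w_\infty$ and $d(\delta)=n$. The plan has at most $2^n$ cells. The true cell has mass at least $2^{-n}/10$ with probability at least $0.9$, so Lemma 3 applies.

Together with the first part, these cover all values of $\nu_k$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Additive functions in a band

Fix $m\in\mathcal C$, write $\sigma=\sigma(m)$, and let $Z\sim N(m_0,\sigma^2)$. The density of $Z$ is of order $1/R$ on $[-R,R]$, and its derivative is $O(R^{-2})$.

**Lemma 4.** *(a) Let $u$ be additive with $\mathrm{Cov}(u,m)=0$, and let $g$ have total variation $V(g)$. For $r=0,1,2$,*
$$
\big|E_0\{u^rg(m)\}-E_0(u^r)\,Eg(Z)\big|\le C\|u\|^rV(g)/R .
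$$
*(b) Let $u$ and $e$ be additive, with the components of $e$ bounded by 3. For every interval $I$ of length $|I|\ge1$,*
$$
E_0\big[u^2(1+e^2)1\{m\in I\}\big]\le C\|u\|^2(1+\|e\|^2)\,|I|/R .
$$

*Proof.* (a) Take $\|u\|=1$, and let $|t|\le t_0$ for a small constant $t_0$. Define
$$
\phi_j=E_0e^{itm_j},\qquad a_j=E_0(u_je^{itm_j})/\phi_j,\qquad b_j=E_0(u_j^2e^{itm_j})/\phi_j .
$$
Independence of the coordinates gives
$$
E_0(u^2e^{itm})=e^{itm_0}\prod_j\phi_j\cdot\Big\{\Big(u_0+\sum_ja_j\Big)^2+\sum_j(b_j-a_j^2)\Big\}.
$$
Since $|m_j|\le1$, Taylor expansion gives
$$
\log\phi_j=\|m_j\|^2\{-t^2/2+O(|t|^3)\},\qquad b_j-a_j^2=\|u_j\|^2\{1+O(|t|)\},
$$
$$
a_j=itE_0(u_jm_j)+O(t^2\|u_j\|\|m_j\|).
$$
The linear terms of the $a_j$ sum to zero, so $\sum_ja_j=O(t^2R)$. It follows that
$$
|E_0(u^2e^{itm})-Ee^{itZ}|\le C(|t|+t^2R+|t|^3R^2)\,e^{-\sigma^2t^2/3}.
$$
The first term on the left is the characteristic function of $m$ under the probability measure $u^2\,dP_0$. By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), the Kolmogorov distance between this law and that of $Z$ is at most
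$$
C\int_{-t_0}^{t_0}(1+|t|R+t^2R^2)e^{-\sigma^2t^2/3}\,dt+\frac C{t_0\sigma}\le\frac CR .
$$
Integration by parts proves the case $r=2$. Taking $u=1$ gives $r=0$, and the identity $4u=(u+1)^2-(u-1)^2$ gives $r=1$.

(b) Since $\|m_j\|\le1$ and $R$ is large, the coordinates can be split into three groups, each carrying at least a quarter of the variance of $m$. Split $u$ and $e$ accordingly, putting the intercepts in the first group. Then
$$
u^2(1+e^2)\le9\sum_{a,a'=1}^3(u^{[a]})^2\{1+(e^{[a']})^2\}.
$$
Each summand omits at least one group. Given the other two groups, Berry–Esseen bounds the probability of $m\in I$ by $C|I|/R$.

It remains to bound the mean of each summand. For centered additive $u$ and $e$, expansion gives
$$
E_0(u^2e^2)\le\sum_jE_0(u_j^2e_j^2)+3\|u\|^2\|e\|^2\le9\|u\|^2(1+\|e\|^2).
$$
Intercepts change only the constant. ∎

Let $\mathcal U(r)$ be the set of additive $u$ with $\|u\|\le r$ whose components and their first $s$ derivatives are bounded by 3.

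**Lemma 5.** *Let $\mathcal L(u)=\sum_i\zeta_iu(X_i)$ be a finite sum with random coefficients. Suppose that $E\mathcal L(u)^2\le V\|u\|^2$ for every bounded additive $u$. For $0<r\le\sqrt p$,*
$$
E\sup_{u\in\mathcal U(r)}|\mathcal L(u)|\le Cr\sqrt{Vd(r)}.
$$

*Proof.* Project $u$ on the additive piecewise polynomials of degree less than $s$ over dyadic intervals of length $2^{-l}$. These projections converge uniformly to $u$. The $l$th increment lies in a fixed space of dimension at most $Cp2^l$, and its norm is at most $\min(r,C\sqrt p\,2^{-ls})$. Applying Cauchy–Schwarz in an orthonormal basis of each space bounds the expectation by
$$
C\sum_{l\ge0}\sqrt{Vp2^l}\,\min(r,\sqrt p\,2^{-ls})\le Cr\sqrt{Vp(\sqrt p/r)^{1/s}} .\qquad∎
$$

### B.2 Proof of Theorem 3

We condition on $v^\circ$. Constants in this proof do not depend on $A$.

If $w<R$, then $\sigma(v^\circ)\ge R/(2A^2)$, and Berry–Esseen gives $P_0(B)\le CA^3w/R$. This bound is trivial for $w=R$. The expected number of selected rows is therefore at most $Cn'/A$, and the budget is exceeded with probability at most $C/A$. We analyze the sample without the stopping rule and add this failure probability.

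By Assumption 1, for $g\ge0$,
$$
E\sum_{i\text{ selected}}g(X_i,y_i)\asymp\nu R\,E_0(g1_B),
\tag{7}
$$
where $y$ follows the model given $X$.

Let $1\le h\le Aw/4$. On $\{|m|\le h\}\setminus B$, the term $u^\circ$ in the decomposition (2) of $v^\circ$ satisfies $|u^\circ|\ge Aw/2$. Lemma 4(b) with $e=u^\circ$ gives, for every additive $u$,
$$
E_0\big[u^21\{|m|\le h\}1_{B^c}\big]\le CA^{-2}\|u\|^2h/R .
\tag{8}
$$

*Part (a).* The choice of $b$ and the condition $w'\le w$ give
$$
b\ge A^3,\qquad A^2b\le w\le R,\qquad A^3d(b)\le\nu b .
$$
Given $X$, the hinge loss of $m$ has mean at most $b1\{|m|\le b\}+C(b+|m|)e^{-|m|}$. Hence $EH(m)\le C\nu b^2$.

Suppose that a minimizer is not $(Ab,A)$-accurate. By convexity, the segment from $m$ to it contains a point $v=\beta m+u$ with
$$
H(v)\le H(m),\qquad 1/A\le\beta\le2,\qquad\|u\|\le Ab,
$$
and with either $\|u\|=Ab$ or $\beta=1/A$. Put $h=b/4$ in the first case and $h=Ab/2$ in the second. In both cases
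$$
A\le h\le R/A,\qquad\beta h\le b/2,\qquad h(b+\|u\|)\ge Ab^2/4 .
$$
In particular,
$$
H(v)\ge H_h(u):=\sum_{i\text{ selected}}1\{|m(X_i)|\le h\}\{b/2-y_iu(X_i)\}_+ .
$$

We first bound the mean of $H_h(u)$ for fixed $u$. Let $E_h$ denote $E_0$ conditional on $|m|\le h$, an event with probability of order $h/R$. The function $\{2F(z)-1\}1\{|z|\le h\}$ is odd and has variation at most 4. Lemma 4(a) gives
$$
|E_h(yu)|\le C\|u\|(1/h+h/R)\le C\|u\|/A,\qquad E_hu^2\asymp\|u\|^2 .
$$
Put $S=b/2-yu$. Using also Lemma 4(b) with $e=u$, we obtain
$$
E_hS\ge-C\|u\|/A,\qquad E_hS^2\asymp(b+\|u\|)^2,\qquad E_hS^4\lesssim(b+\|u\|)^4 .
$$
Hölder's inequality gives $E_h|S|\gtrsim b+\|u\|$. For large $A$, the same bound holds for $E_hS_+=(E_h|S|+E_hS)/2$. By Cauchy–Schwarz and (8), the set $B^c$ contributes at most $C(b+\|u\|)/A$ to this mean. Thus (7) yields
$$
EH_h(u)\ge c\nu h(b+\|u\|)\ge cA\nu b^2 .
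$$

We next bound the fluctuations. Apply symmetrization and the contraction inequality for Lipschitz functions (Ledoux and Talagrand, 1991, Theorem 4.12) to $H_h(u)-H_h(0)$. By Lemma 4(b), Lemma 5 applies to the resulting Rademacher sum with $V=C\nu h$. The term $H_h(0)$ has standard deviation at most $Cb\sqrt{\nu h}$. For each of the two values of $h$,
$$
E\sup_{u\in\mathcal U(Ab)}|H_h(u)-EH_h(u)|\le CAb\sqrt{\nu h\,d(b)}\le C\nu b^2 .
$$
By Markov's inequality, with probability at least $1-C/A$ we have $H_h(u)>H(m)$ for all the pairs $(h,u)$ described above. On this event no such $v$ exists. Every minimizer is then $(Ab,A)$-accurate, and $Ab\le w'$.

*Part (b).* For $v\in\mathcal K$, write $\Delta=v-m=\tau m+u$ with $\tau=\beta-1$. Consider those $v$ with $\tau^2+\|u\|^2=\varrho^2$. By Lemma 4(a), $E_0[\Delta^21\{|m|\le h\}]$ is at least
$$
(\|u\|^2+\tau^2h^2)\,\frac hR\Big(c-\frac Ch-\frac{Ch}R\Big).
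$$
Fix a large constant $h$, and take $R_0$ and $A$ large. Then (8) and Lemma 4(b) give
$$
E_0\big[\Delta^21\{|m|\le h\}1_B\big]\gtrsim\varrho^2/R,\qquad
E_0\big[\Delta^2(1+\Delta^2)1\{|m|\le h\}\big]\lesssim\varrho^2/R .
$$
Define
$$
Q(\Delta)=\sum_{i\text{ selected}}1\{|m(X_i)|\le h\}\frac{\Delta(X_i)^2}{1+\Delta(X_i)^2},\qquad
\mathcal L(\Delta)=\sum_{i\text{ selected}}\big[Y_i-F\{m(X_i)\}\big]\Delta(X_i).
$$
Cauchy–Schwarz and (7) give $EQ(\Delta)\gtrsim\nu\varrho^2$. Since $F'$ is positive and continuous,
$$
\Lambda(v)-\Lambda(m)\ge cQ(\Delta)-\mathcal L(\Delta).
$$

We have $\mathrm{Var}(Y\mid X)\le Ce^{-|m|}$. Summing Lemma 4(b) over unit intervals gives $E\mathcal L(u)^2\le C\nu\|u\|^2$ and $E\mathcal L(m)^2\le C\nu$. The same two bounds hold for the Rademacher sum over selected rows with $|m|\le h$. Lemma 5, together with symmetrization and contraction for $Q$, now gives
$$
E\sup|\mathcal L(\Delta)|+E\sup|Q(\Delta)-EQ(\Delta)|\le C\varrho\sqrt{\nu d(\varrho)}\le C\nu\varrho^2/A .
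$$
The last step uses $\nu\varrho^2\ge A^2d(\varrho)$. With probability at least $1-C/A$, therefore, $\Lambda(v)>\Lambda(m)$ for all $v$ under consideration. By convexity, every minimizer has $\tau^2+\|u\|^2\le\varrho^2$. ∎

### B.3 Proof of Theorem 2(ii)

*From accuracy to loss.* Let $v=\beta m+u$ be as in (2), with $1/A\le\beta\le2$. Assumption 2 gives
$$
|F(z+x)-F(z)|\le C\min\Big\{1,\frac{|x|}{1+|z|}\Big\},\qquad
|F(\beta z)-F(z)|\le\frac{C_A|\beta-1|}{1+|z|}.
$$
Apply Lemma 4(b) on each interval $[j,j+1)$, and use
$$
\sum_{j\in\mathbb Z}\min\{1,r^2/(1+j^2)\}\lesssim\min(r^2,r).
$$
This proves the first of the inequalities
$$
\|F(v)-F(m)\|^2\le C_A\frac{(\beta-1)^2+\min(\|u\|^2,\|u\|)}R,\qquad
\Big\|\frac v{\sigma(v)}-\frac m{\sigma(m)}\Big\|^2\le C_A\frac{\|u\|^2}{R^2}.
\tag{9}
$$
The second follows from $v/\beta=m+u/\beta$, $\sigma(v/\beta)\ge\sigma(m)\ge R/2$ and $\|m\|\le2R$.

*Finite $k$.* Choose $A$ so that the conclusions of Theorem 3 hold at all executed stages with probability at least $1-\alpha$. Constants may now depend on $A$. Put
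$$
W_l=\max(1,w_l,nR/N),\qquad\text{so that}\qquad\nu_k=n/W_{k-1}.
$$
We have $(DW_l/n)^\gamma\le W_{l+1}$. Indeed, if $W_l=w_l$, the left side is $w_{l+1}$. Otherwise $W_{l+1}=W_l\ge w_\infty$, and $(Dw/n)^\gamma\le w$ for all $w\ge w_\infty$.

After step $l<k$ of Algorithm 1, the width is at most $\max(w',nR/N)$, whether or not the stage was skipped. By induction it is $O(W_l)$. At the last step, therefore,
$$
\varrho\lesssim\delta_k,\qquad w'\lesssim\max(1,\delta_k).
$$
If $\varrho\le1/2$, the result follows from Theorem 3(b) and (9). Otherwise $\delta_k\gtrsim1$, and hence $w'\lesssim\delta_k$. If there is a latest fit, it is $(w',A)$-accurate and (9) applies. If there is none, then $R<w'\lesssim\delta_k$, and the claimed bounds hold because both losses are bounded.

*The case $k=\infty$.* Put $W=C_1\max(1,w_\infty,nR/N)$, and let $J$ be the least nonnegative integer with $2^JW\ge R$. Run hinge stages for $j=J,J-1,\dots,1$. Stage $j$ uses
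$$
w=\min(R,2^jW),\qquad A_j=Aj^2,\qquad n'=\frac n{8j^2},\qquad N'=\Big\lfloor\frac N{4j^2}\Big\rfloor .
$$
Since $N\ge p\ge R^2$, we have $n'/N'\le n/N$. Also,
$$
(DW/n)^\gamma=W^\gamma w_\infty^{1-\gamma}\le C_1^{\gamma-1}W.
$$
For $C_1$ large in terms of $A$, it follows that
$$
w'\le(Aj^2)^9\max\{1,(8j^22^j)^\gamma C_1^{\gamma-1}W\}\le2^{j-1}W\le w
$$
for all $1\le j\le J$. Because $A_{j+1}\le A_j^2$, each stage supplies a valid input to the next.

Finish with the last step of Algorithm 1, using width $\min(R,W)$, budget $n/4$ and $\lfloor N/2\rfloor$ fresh rows. The blocks fit within the $N$ rows, and the budgets sum to less than $n$. The total failure probability is at most $CA^{-1}(1+\sum_jj^{-2})$, which is at most $\alpha$ for large $A$. Since $W\asymp n/\nu_\infty$, the analysis of the last step above gives the stated bounds. ∎
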